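# The infeasible dual affine scaling method can fail for every step fraction: counterexamples and a sharp safeguard

Claude

*Autonomous unpublished manuscript*

## Abstract

Andersen's infeasible dual affine scaling method reduces an artificial variable which takes no part in the ratio test. We ask whether the limit is optimal when this variable tends to zero. For every step fraction $\lambda\in(0,1)$ we construct a linear program, whose feasible set is a polytope with interior points, and a starting point from which the method converges to a non-optimal vertex. The examples are large and degenerate. We then allow one step to remove at most a fraction $\theta$ of the artificial variable. This excludes the failure if and only if $\theta\le\theta^*(\lambda)$, for an explicit curve $\theta^*$. For $\lambda\le 2/3$ the same condition is necessary and sufficient for convergence to an optimum on all solvable problems from all starting points.

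## 1 Introduction

Dikin's affine scaling algorithm [3] has to be started at a strictly feasible point. In 1993 Andersen [1] proposed a dual version, WDAS, without this restriction. It uses one artificial variable and prescribes its decrease, instead of charging a "big-M" for it.

Let $A\in\mathbb R^{m\times n}$ have rank $m$, and consider

$$(P):\ \min\{c^Tx\mid Ax=b,\ x\ge0\},\qquad (D):\ \max\{b^Ty\mid A^Ty\le c\}.$$

An interior point of $(D)$ is a $y$ with $A^Ty<c$. We write $e$ for a vector of ones and $z$ for the artificial variable ($y_{ar}$ in [1]). A starting point is any $(y,z)$ with $z>0$ and $s=c-A^Ty+ze>0$. The parameters are a step fraction $\lambda\in(0,1)$ and a constant $C>0$, taken in [1] to be a fixed multiple of $\|b\|_\infty$. With $S=\operatorname{diag}(s)$, one iteration is

$$
\begin{aligned}
&\Delta z=-Cz^2,\qquad \Delta y=(AS^{-2}A^T)^{-1}(b+\Delta z\,AS^{-2}e),\\
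&\Delta s=-A^T\Delta y+\Delta z\,e,\qquad x=-S^{-2}\Delta s,\\
&\alpha=\min\{-s_i/\Delta s_i\mid \Delta s_i<0\},\qquad t=\lambda\alpha,\\
&(y,z)\leftarrow(y,z)+t(\Delta y,\Delta z).
\end{aligned}\tag{1}
$$

The equation for $\Delta y$ is equivalent to $Ax=b$. If $z$ becomes nonpositive, it is set to zero, and the method continues as ordinary dual affine scaling. The other outcome considered in [1] is

$$(S1)\qquad z_k>0\ \text{ for all }k,\qquad z_k\to0 .$$

This appears to be the usual one: $z$ stayed positive throughout on 39 of the 44 problems in [1, Table 2]. The analysis in [1] concerns feasibility, and for (S1) it suggests freezing $z$ and solving a perturbed problem. We ask whether the method itself reaches an optimal point in case (S1).

Earlier work suggests that it does when $\lambda$ is small. Tsuchiya and Muramatsu [12] proved that ordinary affine scaling converges to an optimum for $\lambda\le2/3$. For larger $\lambda$ its multiplier estimates may fail to converge [4]. Mascarenhas [6] found a non-optimal limit for $\lambda=0.999$, and Terlaky and Tsuchiya [10] found one for every $\lambda$ above about $0.91$. Failure with short steps is known for semi-infinite [13] and semidefinite [7] programs. Other ways to start from an infeasible point have been analysed by Ishihara and Kojima [5], who update an explicit big-M, and by Muramatsu and Tsuchiya [8], who mix feasibility and optimality directions by a different rule.

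We show that no step fraction makes WDAS safe, and we determine exactly how far the decrease of $z$ must be restricted. In section 2 we define a curve $\theta^*(\lambda)<1$. We prove that if $(P)$ is feasible and no step removes more than the fraction $\theta^*(\lambda)$ of $z$, then (S1) implies optimality. In sections 3 and 4 we prove the main result, Theorem 3.1: for every $\lambda$ and every larger bound there is a run of WDAS which respects the bound and converges to a non-optimal vertex.

## 2 Bounding the decrease of the artificial variable

Replacing $(b,C)$ by $(b/C,1)$ does not change the iterates, so we take $C=1$. Step $k$ removes the fractions

$$v_i^k=1-\frac{s_i^{k+1}}{s_i^k}=t_ks_i^kx_i^k,\qquad \tau_k=1-\frac{z_{k+1}}{z_k}=t_kz_k\tag{2}$$

of the slacks and of $z$. For $0<\theta<1$, let WDAS$(\lambda,\theta)$ be the method (1) with step length

$$t=\min\{\lambda\alpha,\ \theta z/|\Delta z|\},$$

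where $\alpha=\infty$ if $\Delta s\ge0$. Then $v_i^k\le\lambda$ and $\tau_k\le\theta$. We disregard stopping tolerances.

For $v<1$ and $0<\tau<1$ put $q=(1-v)/(1-\tau)$ and

$$\Gamma(v,\tau)=\frac v\tau(q-1)-\log q,\qquad R(v,\tau)=\int_0^1\frac{\tau u\,du}{1-uv-(1-u)\tau}.\tag{3}$$

The function $R$ is strictly increasing in both arguments. As $\tau$ goes from 0 to 1, $R(\lambda,\tau)$ goes from $0$ to $1/(1-\lambda)>1$. Hence there is a unique $\theta^*(\lambda)\in(0,1)$ with

$$R(\lambda,\theta^*(\lambda))=1.\tag{4}$$

Since $R(\lambda,\lambda)=\lambda/(2-2\lambda)$, we have $\theta^*(\lambda)\ge\lambda$ exactly when $\lambda\le2/3$.

| $\lambda$ | 0.1 | 0.25 | 0.5 | 0.6 | 2/3 | 0.9 | 0.99 |
|---|---|---|---|---|---|---|---|
| $\theta^*(\lambda)$ | 0.975 | 0.918 | 0.785 | 0.717 | 2/3 | 0.425 | 0.225 |

Table 1: The threshold (decimals are rounded).

**Lemma 2.1** *We have*

$$\Gamma(v,\tau)=\frac{(\tau-v)^2}{\tau(1-\tau)}\,\bigl(R(v,\tau)-1\bigr).$$

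*If $v\le0$, then $\Gamma(v,\tau)\le-\tau$.*

**Proof:** Write $\Gamma=(q-1-\log q)-(\tau-v)^2/(\tau(1-\tau))$ and use

$$q-1-\log q=(q-1)^2\int_0^1\frac{u\,du}{1+u(q-1)},\qquad q-1=\frac{\tau-v}{1-\tau}.$$

If $v\le0$, then $q\ge1/(1-\tau)$, so $\Gamma\le\log(1-\tau)\le-\tau$. □

We use a known fact [9, 14]: if $G$ has full column rank and $g$ is fixed, the minimizers of $\|D(Gu-g)\|$, for $D$ ranging over all positive diagonal matrices, form a bounded set. The next lemma adapts a standard argument for ordinary affine scaling (see [11]). The letters $K,K_1,K_2,\dots$ denote positive constants.

**Lemma 2.2** *Let $(P)$ be feasible. In WDAS$(\lambda,\theta)$ the directions are bounded and $\sum_k\|y^{k+1}-y^k\|<\infty$. The limit $(\bar y,\bar z)$ satisfies*

$$\|\bar y-y^k\|\le K_1\,b^T(\bar y-y^k)+K_2(z_k-\bar z).\tag{5}$$

**Proof:** Write $\Delta y=d_b+\Delta z\,d_e$, where $d_b=(AS^{-2}A^T)^{-1}b$. The vector $d_e$ minimizes $\|S^{-1}(A^Tu-e)\|$. If $b\ne0$, then $d_b/b^Td_b$ minimizes $\|S^{-1}A^Tu\|$ on the hyperplane $b^Tu=1$. Thus $\|d_e\|\le K$ and $\|d_b\|\le Kb^Td_b$, which gives

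$$\|y^{k+1}-y^k\|\le K_1b^T(y^{k+1}-y^k)+K_2(z_k-z_{k+1}).$$

For $x$ feasible in $(P)$ we have $b^Ty^k\le c^Tx+z_0e^Tx$. Summation now gives the finite length and (5). Finally, $b^Td_b=\min\{\|Sx\|^2\mid Ax=b\}$ is bounded because $s^k$ is bounded. □

Let $\bar s=\lim s^k$, let $B=\{i\mid\bar s_i=0\}$, and let $N$ be the complement of $B$. By the lemma, $\sum_k|v_i^k|<\infty$ for $i\in N$.

**Theorem 2.3** *Let $(P)$ be feasible, $0<\lambda<1$ and $0<\theta\le\theta^*(\lambda)$. If $z_k\to0$ in WDAS$(\lambda,\theta)$, then $\bar y$ is optimal for $(D)$.*

**Proof:** The point $\bar y$ is feasible. Assume that it is not optimal. Then $b$ lies outside the closed cone $\{A_Bx_B\mid x_B\ge0\}$.

Since $z_k\to0$, we have $\sum\tau_k=\infty$. By (2), $\tau_kx_i^k=z_kv_i^k/s_i^k$, so $\sum\tau_k\|x_N^k\|<\infty$. This has two consequences. First, $\liminf\|x_N^k\|=0$, so there is an $\bar x$ with $A\bar x=b$ and $\bar x_N=0$. In particular $B\ne\emptyset$. Second, $\|x_N^k\|$ is bounded away from zero on the steps with $x_B^k>0$, so the $\tau_k$ of these steps have a finite sum. The steps in which $v_i^k\le0$ for some $i\in B$ therefore have $\sum\tau_k=\infty$.

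Put $\sigma^k=s^k/z_k$ and $F_k=\sum_{i\in B}(\bar x_i\sigma_i^k-\log\sigma_i^k)$. The vector

$$(s^{k+1}-\bar s)/z_{k+1}-(s^k-\bar s)/z_k$$

lies in the range of $A^T$, so it has the same inner product with $\bar x$ as with $x^k$. By (2), this gives

$$F_{k+1}-F_k=\sum_{i\in B}\Gamma(v_i^k,\tau_k)+\frac1{1-\tau_k}\sum_{i\in N}\Bigl[v_i^k\Bigl(1-\frac{\bar s_i}{s_i^k}\Bigr)-\frac{(v_i^k)^2}{\tau_k}\Bigr].$$

The second term is at most $K\sum_N|v_i^k|$, which is summable. Since $R(v_i^k,\tau_k)\le1$, Lemma 2.1 shows that the first term is nonpositive, and at most $-\tau_k$ when $v_i^k\le0$ for some $i\in B$. Hence $F_k\to-\infty$.

On the other hand, $\bar x^Ts^k=b^T(\bar y-y^k)+z_ke^T\bar x$. With (5) this shows that $m_k=\max_B\sigma_i^k$ satisfies $m_k\le K_3\bar x^T\sigma^k+K_4$. So

$$F_k\ge(m_k-K_4)/K_3-|B|\log m_k,$$

which is bounded below. This is a contradiction. □

Theorem 2.1 of [1] asserts that WDAS approaches feasibility, but its proof appeals to the convergence of ordinary affine scaling, which can fail for long steps. We prove the statement that we need with a local potential function in the manner of [12].

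**Theorem 2.4** *Let $(P)$ and $(D)$ be feasible, $\lambda\le2/3$ and $0<\theta<1$. Then $z_k\to0$ in WDAS$(\lambda,\theta)$.*

**Proof:** Assume that $\bar z>0$. Then $z_k-\bar z\ge\bar z^2\sum_{l\ge k}t_l$. Hence $t_k\to0$, and $\|s^k-\bar s\|\le K(z_k-\bar z)$ because the directions are bounded. So

$$G_k=\sum_{i\in B}\log\frac{z_k-\bar z}{s_i^k}$$

is bounded below. Since $\tau_k\to0$ and $v_N^k\to0$, we have $\max_Bv_i^k=\lambda$ for large $k$.

Put $\delta_k=(z_k-z_{k+1})/(z_k-\bar z)\in(0,1)$ and $\kappa_k=t_k(z_k-\bar z)e^Tx^k$. Multiplying $s^k-\bar s$ and $s^k-s^{k+1}$ by $t_kx^k$ gives

$$\sum_Bv_i^k=\kappa_k+o(1),\qquad \sum_B(v_i^k)^2=\delta_k\kappa_k+o(1).$$

Thus $\sum_Bv_i^k(\delta_k-v_i^k)\to0$, and $\delta_k\ge\lambda/(2n)$ for large $k$. We have

$$G_{k+1}-G_k=-\sum_B\log\frac{1-v_i^k}{1-\delta_k}.$$

Suppose that $v_i^k\le0$ for some $i\in B$. If $\delta_k\ge\lambda$, the right side is at most $\log(1-\delta_k)\le-\delta_k$. If $\delta_k<\lambda$, it equals $\sum_B\Gamma(v_i^k,\delta_k)+o(1)$, which is at most $-\delta_k+o(1)$ because $R(2/3,2/3)=1$.

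As $G_k$ is bounded below, it follows that $x_B^k>0$ for infinitely many $k$. The vectors $x_N^k$ are bounded, and $\|x^k\|\to\infty$ because $t_k\max_is_i^kx_i^k=\lambda$. So $x^k/\|x^k\|_1$ has a limit point $u\ge0$ with $Au=0$, $u_N=0$ and $e^Tu=1$. Then $0=u^T\bar s=c^Tu+\bar z$. But feasibility of $(D)$ gives $c^Tu\ge0$, a contradiction. □

**Remark 2.5** If $(D)$ is feasible without interior points, there is a $u\ge0$ with $Au=0$, $c^Tu=0$ and $e^Tu=1$. Then $z_k=u^Ts^k$, so WDAS has $\tau_k\le\lambda$ automatically. For $\lambda\le2/3$, a solvable problem on which WDAS fails must therefore have interior points.

## 3 A cycle of Newton steps

**Theorem 3.1** *Let $0<\lambda<1$ and $\theta^*(\lambda)<\theta<1$. There are a problem $(D)$, whose feasible set is a polytope with interior points, and a starting point for which the unmodified method (1) has the following properties.*

1. *(S1) holds, and $\tau_k<\theta$ for all $k$.*
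2. *Every $y^k$ is infeasible.*
3. *The sequence $y^k$ converges to a non-optimal vertex.*

*The constant $C$ may be any prescribed positive multiple of $\|b\|_\infty$.*

By property 1 this run is also a run of WDAS$(\lambda,\theta)$. So the bound in Theorem 2.3 is sharp for every $\lambda$. With Theorem 2.4 we obtain:

**Corollary 3.2** *Let $\lambda\le2/3$ and $0<\theta<1$. Then WDAS$(\lambda,\theta)$ converges to an optimal point of every solvable problem, from every starting point, if and only if $\theta\le\theta^*(\lambda)$.*

When $c=0$, the point $y/z$ moves by Newton steps of length $\tau/(1-\tau)$ for a logarithmic barrier function. We therefore look for a cycle of such steps. Terlaky and Tsuchiya [10] explained Mascarenhas' example by a Newton cycle of period two. Our cycle is much longer. One step increases the barrier function, and many short steps lead back along a chain of vertices. In this section we choose the step lengths freely and allow weighted constraints. Section 4 removes both freedoms.

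### 3.1 Newton steps and their limits

A *barrier* is a function

$$F(\eta)=\beta(\eta)-\sum_i\omega_i\log\psi_i(\eta)$$

on a nonempty domain $\{\eta\in\mathbb R^d\mid\psi_i(\eta)>0\text{ for all }i\}$. Here $\omega_i>0$, the functions $\beta$ and $\psi_i$ are affine, and the gradients $a_i=\nabla\psi_i$ span $\mathbb R^d$. The *$\tau$-step* is

$$\eta^+=\eta-\frac{\tau}{1-\tau}\nabla^2F(\eta)^{-1}\nabla F(\eta).$$

Its *fractions* are $v_i=1-(1-\tau)\psi_i(\eta^+)/\psi_i(\eta)$. In terms of them the Newton equation reads

$$\sum_i\omega_i\frac{v_i}{\tau\psi_i(\eta)}\,a_i=\nabla\beta.\tag{6}$$

We call a step *admissible* if $\tau<\theta$ and all $v_i<\lambda$. For such a step, multiplying (6) by $\eta^+-\eta$ gives

$$F(\eta^+)-F(\eta)=\sum_i\omega_i\Gamma(v_i,\tau).$$

An admissible step is *short* if $\tau$ and all $v_i$ are below $1/2$. Since $R(1/2,1/2)<1$, a short step strictly decreases $F$ unless $\nabla F(\eta)=0$.

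**Proposition 3.3** *Let $\theta^*(\lambda)<\theta<1$. There are a barrier $F$, numbers $\tau_0,\dots,\tau_{L-1}$ with $L\ge3$, and a subset $\mathcal K$ of the domain homeomorphic to a closed $d$-ball, such that:*

- *the composition of the $\tau_k$-steps maps $\mathcal K$ into its interior;*
- *for all starting points in $\mathcal K$ these steps are admissible, and all but one fixed step are short;*
- *some $\hat r$ satisfies $\nabla\beta^T\hat r=-1$ and $a_i^T\hat r\ge0$ for all $i$.*

We work in the coordinate $\pi=-\nabla F(\eta)$. It maps the domain diffeomorphically onto the open convex set

$$\Omega=\Bigl\{\sum_i\Pi_ia_i-\nabla\beta\ \Big|\ \text{all }\Pi_i>0\Bigr\},$$

which does not depend on the weights. Indeed, for such a $\pi$ the function $F+\pi^T\eta$ differs by a constant from $\sum(\Pi_i\psi_i-\omega_i\log\psi_i)$, which has a positive definite Hessian and compact level sets.

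**Lemma 3.4** *Let $0<\rho<1$, and let $X$ be compact with $X\subset\Omega$ and $\rho X\subset\Omega$. On $X$ the map $\pi\mapsto\rho\pi$ is a uniform limit of compositions of short steps.*

**Proof:** In the coordinate $\pi$ the Newton flow is $\dot\pi=-\pi$. By convexity of $\Omega$, its trajectories from $X$ stay in a compact part of the domain up to time $\log(1/\rho)$. The $\tau$-steps are Euler steps for this flow in the coordinate $\eta$. Euler's method converges uniformly as $\tau\to0$, and $v_i=O(\tau)$. □

Now let one function $p$ have weight 1, and let all others, called *light*, have a common weight $\omega$. Put $f=\beta-\log p$. A *basis* $\mathcal B$ is a set of $d$ of the functions with independent gradients. There are two kinds.

- If $p\in\mathcal B$, put $g=\nabla\beta$.
- If $p\notin\mathcal B$, put $g=\nabla f(V)$, where $V$ is the common zero of $\mathcal B$ and we assume $p(V)>0$.

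Write $g=\sum_{\mathcal B}\nu_ia_i$. For $\Pi\in\mathbb R^{\mathcal B}$ with $\Pi>0$, let $\eta(\Pi,\omega)$ be the point where $\psi_i=\omega_i/\Pi_i$ for $i\in\mathcal B$. Call $\Pi$ *regular* if all functions outside $\mathcal B$ are positive at $\eta(\Pi,0)$. We refer to $\Pi$ as the $\mathcal B$-coordinates of the vector $\sum_{\mathcal B}\Pi_ia_i-g$. This vector lies in $\Omega$, since a nonnegative combination of the $a_i$ with positive coefficients on a basis can be rewritten with all coefficients positive.

**Lemma 3.5** *As $\omega\to0$, the $\tau$-step, viewed as a map of $\pi$, converges to the map given in $\mathcal B$-coordinates by*

$$v_i=\frac{\tau\nu_i}{\Pi_i},\qquad \Pi_i^+=\frac{1-\tau}{1-v_i}\,\Pi_i\qquad(i\in\mathcal B).\tag{7}$$

*The convergence is locally uniform where these $v_i$ are below 1 and $\Pi,\Pi^+$ are regular. The fractions converge in the same sense: to (7) for $i\in\mathcal B$, and to $1-(1-\tau)\psi_i(\eta(\Pi^+,0))/\psi_i(\eta(\Pi,0))$ for $i\notin\mathcal B$.*

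**Proof:** At $\eta(\Pi,\omega)$ we have

$$\pi=\sum_{\mathcal B}\Pi_ia_i+\sum_{i\notin\mathcal B}\frac{\omega_ia_i}{\psi_i}-\nabla\beta .$$

This is smooth in $(\Pi,\omega)$ up to $\omega=0$, where it equals $\sum_{\mathcal B}\Pi_ia_i-g$. By the implicit function theorem, $\Pi$ is locally a smooth function of $(\pi,\omega)$.

The new point is $\eta(\Pi^+,\omega)$, with $\Pi^+$ given by the second formula in (7), and it depends affinely on $v_{\mathcal B}$. So (6) is a linear system for $v_{\mathcal B}$ whose coefficients are continuous at $\omega=0$. There it reads $\sum_{\mathcal B}\Pi_iv_ia_i=\tau g$. (If $p\notin\mathcal B$, both points equal $V$ when $\omega=0$, so $p$ has the fraction $\tau$.) This system is nonsingular, and its solution is (7). □

### 3.2 The chain of vertices

Since $R(\lambda,\theta)>1$, we can choose $\hat v\in(0,\lambda)$ and $\hat\tau\in(0,\theta)$ with $\hat v\ne\hat\tau$ and $R(\hat v,\hat\tau)>1$. Put $w=\hat v/\hat\tau$ and $q=(1-\hat v)/(1-\hat\tau)\ne1$. We use coordinates $\eta=(\xi,\mu_0,\dots,\mu_J)$, so $d=J+2$, and set

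$$p=1+(q-1)\xi,\qquad \beta=w(q-1)\xi+\sum_{j=0}^J\gamma_j\mu_j,\qquad\gamma_0=-1 .$$

Then $f=f_0(\xi)+\sum\gamma_j\mu_j$, where $f_0$ is strictly convex and

$$f_0(0)=0,\qquad f_0'(0)=(w-1)(q-1)<0,\qquad f_0(1)=\Gamma(\hat v,\hat\tau)>0 .$$

The *axis* is the line $\mu=0$. The long step will go along it from $U=(0,0)$ to $U'=(1,0)$. The way back will pass through points $V_1,\dots,V_J$, where $V_j$ has $\xi=\xi_j$, $\mu_j=1$, and all other coordinates zero.

The constants are chosen in the following order.

1. Take $\delta\in(0,1/2)$ so small that $p>0$ for $-\delta\le\xi\le1$, that $f_0(1-\delta)>f_0(-\delta)$, and that
$$1+\frac1{3\delta}>\frac{1-\lambda}{1-\hat\tau}.\tag{8}$$
Put $\xi_1=1-\delta$. By strict convexity, $0<f_0'(\xi_1)<f_0'(1)$.

2. For $\kappa>0$ put
$$\rho=\frac{f_0'(\xi_1)-\kappa}{f_0'(1)},\qquad\gamma_1=-\frac{\kappa(\xi_1+2\delta)}{1-\rho}.$$
Take $\kappa$ so small that $0<\rho<1$ and $f(V_1)=f_0(\xi_1)+\gamma_1>f_0(-\delta)$.

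3. Put $\xi_J=-\delta$ and $\gamma_J=0$. Choose the remaining $\xi_j,\gamma_j$ so that both $\xi_1,\dots,\xi_J$ and $f(V_1),\dots,f(V_J)$ are equally spaced. Let $g_j=\nabla f(V_j)$. Since $f$ is linear in $\mu$, a large $J\ge2$ gives
$$g_{j+1}^T(V_j-V_{j+1})=f(V_j)-f(V_{j+1})-O(J^{-2})>0\qquad(1\le j<J).\tag{9}$$

Let $\mathcal C_j$ be the open cone of vectors $a$ for which $\psi(\eta)=a^T(\eta-V_j)$ has three properties:

- (i) on the axis, $\psi$ is increasing in $\xi$ and has its zero in $(-3\delta,0)$;
- (ii) $\psi(V_l)>0$ for all $l\ne j$;
- (iii) the coefficient of $\mu_0$ is positive.

Let $\mathcal B_0$ consist of $p$ and the light functions $\mu_i+\varepsilon\sum_{l=0}^J\mu_l$, $i=0,\dots,J$. Let $T$ be the map of $\pi$ defined by formula (7) for $\mathcal B_0$ and $\tau=\hat\tau$.

**Lemma 3.6** *There are $\varepsilon>0$ and vectors $\phi_j\in\mathcal C_j$, $1\le j\le J$, such that:*

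*(a) the $\mathcal B_0$-coordinates of $\phi_J$ are positive with $\Pi_p=1$, and the fractions (7) of $T$ at $\phi_J$ are below $\lambda$;*

*(b) with $\phi_0=\rho\,T(\phi_J)$, each $\chi_j=\phi_{j-1}+g_j$ lies in $\mathcal C_j$;*

*(c) $\phi_j,\chi_j,g_j$ are linearly independent for each $j$.*

**Proof:** First let $j<J$. Let $\zeta$ be the affine function which equals $\xi+\delta$ on the axis, vanishes at $V_j$ and $V_{j+1}$, equals 1 at the other $V_l$, and has $\mu_0$-coefficient 1. Let $h>0$ be half the number in (9), and put $\phi_j=\nabla(K\zeta+h\mu_{j+1})$. Then $\phi_j\in\mathcal C_j$, and

$$\chi_{j+1}^T(\eta-V_{j+1})=K\zeta+h(\mu_{j+1}-1)+g_{j+1}^T(\eta-V_{j+1}).$$

At $V_j$ this equals $h$. The other conditions for $\chi_{j+1}\in\mathcal C_{j+1}$ hold when $K$ is large.

Next take $\varepsilon=0$ and define $\phi_J$ by its $\mathcal B_0$-coordinates

$$\Pi_p=1,\qquad\Pi_1=\kappa\delta,\qquad\Pi_J=|f_0'(0)|\,\delta/2,$$

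with the remaining $\Pi_i$ large. Then

$$\phi_J^T(\eta-V_J)=|f_0'(0)|\,(\xi+\delta/2)+\sum_i(\Pi_i-\gamma_i)\mu_i .$$

This is positive at $V_1$ because $\gamma_1<0$, so $\phi_J\in\mathcal C_J$. The fractions of $T$ are $v_p=\hat v$ and $v_i=\hat\tau\gamma_i/\Pi_i$. They are below $\lambda$, since $\gamma_1,\gamma_J\le0$ and the other $\Pi_i$ are large. Moreover $\Pi_p^+=1/q$, $0<\Pi_1^+<\kappa\delta$, $\Pi_J^+>0$, and the other $\Pi_i^+$ are large. Thus $T(\phi_J)=\sum_i\Pi_i^+\nabla\mu_i-\nabla f(U')$, and the definitions of $\rho$ and $\gamma_1$ give

$$\chi_1^T(\eta-V_1)=\kappa(\xi+2\delta)-\rho\Pi_1^++\sum_i\bigl(\rho\Pi_i^++(1-\rho)\gamma_i\bigr)\mu_i .$$

The zero of this function on the axis lies in $(-2\delta,-\delta)$, so it is positive at $V_J$. The remaining conditions for $\chi_1\in\mathcal C_1$ hold because the other $\Pi_i^+$ are large. For small $\varepsilon>0$ the same vector $\phi_J$ still has $\Pi_p=1$, and all the strict inequalities persist. This proves (a) and (b).

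The vectors $\chi_j$ and $g_j$ are independent. Their $\mu_0$-components have opposite signs, while both have a positive inner product with $V_{j-1}-V_j$ (with $U'-U$ if $j=1$). So (c) only requires $\phi_j$ to avoid a plane. Conditions (a) and (b) are open, with $\phi_J$ restricted to the hyperplane $\Pi_p=1$, which has dimension at least 3. Small changes of $\phi_1,\dots,\phi_J$, one at a time, give (c). □

**Proof of Proposition 3.3:** For each $j$ we choose a basis $a_1,\dots,a_d$ of $\mathbb R^d$ inside $\mathcal C_j$. Put

$$a_1=K\phi_j,\qquad a_2=K\phi_j+g_j,$$

with $K>1$ so large that $a_2\in\mathcal C_j$. By (c), we can extend $a_1,a_2,\chi_j$ to a basis by vectors $a_4,\dots,a_d\in\mathcal C_j$. Put $a_3=\chi_j-\varepsilon'\sum_{i\ne3}a_i$, with $\varepsilon'>0$ so small that $a_3\in\mathcal C_j$. Let $\mathcal B_j$ consist of the light functions $a_i^T(\eta-V_j)$. For this basis $\nu=(-1,1,0,\dots,0)$, and $\phi_{j-1}=\chi_j-g_j$ has positive coordinates.

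The barrier $F$ uses the functions in $\mathcal B_0,\dots,\mathcal B_J$. At $V_j$ all functions outside $\mathcal B_j$ are positive, by (ii) and $\varepsilon>0$. So the domain is nonempty, and all positive $\mathcal B_j$-coordinates are regular. By (iii), the unit vector in the direction $\mu_0$ serves as $\hat r$.

Let $X_j$ be a closed ball around $\phi_{j-1}$ on which the $\mathcal B_j$-coordinates are positive. Iterate (7) for $\mathcal B_j$ on $X_j$, with a small fixed $\tau$. For $i\ne2$ we have $v_i\le0$ and $0<\Pi_i^+\le(1-\tau)\Pi_i$. For $u=1/\Pi_2$ we have $v_2=\tau u$ and

$$1-u^+=(1-u)\Bigl(1-\frac{\tau u}{1-\tau}\Bigr).$$

For small $\tau$, therefore, $u$ tends monotonically to 1, uniformly on $X_j$. The functions outside $\mathcal B_j$ have the limiting fraction $\tau$, so these limit steps are short. Finitely many of them bring $X_j$ arbitrarily close to $a_2-g_j=K\phi_j$. Multiplication by $1/K$ then brings it arbitrarily close to $\phi_j$. If $j<J$, we arrange that the image lies in the interior of $X_{j+1}$.

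If $j=J$, we continue with $T$. At $\phi_J$ this limit step goes from $U$ to $U'$. By (i) and (8), the functions outside $\mathcal B_0$ are positive at both points and have fractions below $\lambda$. By (a), the functions in $\mathcal B_0$ also have fractions below $\lambda$. So near $\phi_J$ Lemma 3.5 applies and the step is admissible. A final multiplication by $\rho$ brings the set as close as we wish to $\phi_0$, and so into the interior of $X_1$.

We now have a finite composition of maps (7) and scalings which sends $X_1$ into its interior. All intermediate sets are compact subsets of $\Omega$. By Lemma 3.5 we can fix $\omega>0$ and replace the maps (7) by true steps. By Lemma 3.4 we can then replace the scalings by short steps. Let $\mathcal K$ be the set of points $\eta$ with $-\nabla F(\eta)\in X_1$. □

## 4 Construction of the linear program

We now prove Theorem 3.1. We add constraints which make the ratio test select the chosen step lengths, and we realize weights by repeating constraints. Repetition is also used in [2] to shape the central path.

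**Step 1: a periodic orbit with spare constraints.** Choose a function $\psi_*$ of the barrier which increases along $\hat r$. In the $(d+1)$-dimensional space of affine functions, take a product grid $\mathcal G$ close to $\psi_*$, with $3L$ values in each coordinate. Add its members to the barrier with a small positive weight. By compactness the conclusions of Proposition 3.3 persist, and the new functions also increase along $\hat r$.

Brouwer's theorem gives a periodic orbit $\eta^k$, with $k$ taken modulo $L$. Since $\nabla F^T\hat r<0$, the gradient never vanishes. So $F$ strictly decreases in all steps but one, and the $L$ points are distinct.

A *profile* is a positive vector $\sigma=(\sigma^k)\in\mathbb R^L$. For a profile define

$$v^k(\sigma)=1-(1-\tau_k)\frac{\sigma^{k+1}}{\sigma^k},\qquad x^k(\sigma)=\frac{v^k(\sigma)}{\tau_k\sigma^k},\qquad\Phi(\sigma)=Q\,x(\sigma)\,\sigma^TQ,$$

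where $Q=I-ee^T/L$. The matrix $\Phi(\sigma)$ lies in the space $\mathcal M$ of $L\times L$ matrices with zero row and column sums.

The function $\psi_i$ has the profile $\sigma_i=(\psi_i(\eta^k))_k$, and (6) says that $\sum_i\omega_ix^k(\sigma_i)a_i=\nabla\beta$ for every $k$. Multiplying by differences of orbit points, and by $\hat r$, gives

$$\sum_i\omega_i\Phi(\sigma_i)=0,\qquad\sum_ir_i\,x(\sigma_i)=-e.\tag{10}$$

Here $r_i=\omega_ia_i^T\hat r\ge0$, and $r_i>0$ for $i\in\mathcal G$.

**Lemma 4.1** *The vectors $x(\sigma_i)$, $i\in\mathcal G$, span $\mathbb R^L$. The ranges of the derivatives $D\Phi(\sigma_i)$, $i\in\mathcal G$, together span $\mathcal M$.*

**Proof:** Let $u$ be orthogonal to the vectors, and let $H\in\mathcal M$ be orthogonal to the ranges. We have $\langle H,\Phi(\sigma)\rangle=x(\sigma)^TH\sigma$. So the function $u^Tx(\sigma)$ and the partial derivatives

$$\sum_kH_{kl}\,x^k+(H\sigma)_l\frac{\partial x^l}{\partial\sigma^l}+(H\sigma)_{l-1}\frac{\partial x^{l-1}}{\partial\sigma^l}\tag{11}$$

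vanish at the profiles of the grid. Substitute $\sigma^k=\psi(\eta^k)$. After multiplication by $\prod_k(\sigma^k)^3$, these expressions are polynomials of degree less than $3L$ in the coefficients of $\psi$. As they vanish on $\mathcal G$, they vanish identically.

Fix $k$. Since the orbit points are distinct, some affine $\psi$ vanishes at $\eta^k$ and at no other orbit point. Evaluate at $\psi+\varepsilon$ and let $\varepsilon\to0$. Then $x^k$ has a pole of order two, and the other $x^l$ stay bounded. Hence $u_k=0$. By (11), also $H_{kl}=0$ unless $l\in\{k,k+1\}$.

The zero row and column sums now give $H_{k,k+1}=-H_{kk}=h$, with $h$ independent of $k$. For $l=k$, the middle term of (11) has a pole of order three unless $h=0$. The other terms have poles of order at most two. So $H=0$. □

**Step 2: enforcing the ratio test.** Every profile satisfies $\prod_k(1-v^k)=\rho_*$, where $\rho_*=\prod_k(1-\tau_k)<1$. Conversely, any numbers $v^k<1$ with this product come from a profile. The existing profiles have all $v^k<\lambda$, so $\rho_*>(1-\lambda)^L$. For each $k$ we can therefore add a profile with $v^k=\lambda$ and $v^l<\lambda$ for $l\ne k$. At first these $L$ profiles get $\omega_i=r_i=0$.

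Replace all weights by nearby positive rational numbers. By Lemma 4.1 and the implicit function theorem, a small change of the profiles in $\mathcal G$ restores the first equation of (10). The changed profiles need no longer come from affine functions on $\mathbb R^d$.

Next give small positive values to those $r_i$ which are zero. By the first statement of the lemma, a small change of the $r_i$ with $i\in\mathcal G$ restores the second equation, and all $r_i$ are then positive. For each $k$, exactly one profile has $v^k=\lambda$, and all others have $v^k<\lambda$.

**Step 3: a homogeneous problem.** Multiply the weights by a common denominator. List each profile as many times as its weight, and divide its $r_i$ equally among the copies. Let $n$ be the length of the list. Reading the list at time $k$ gives vectors $\sigma^k,x^k\in\mathbb R^n$. We also have a vector $r>0$, and (10) becomes

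$$(x^k-x^{k'})^T(\sigma^l-\sigma^{l'})=0,\qquad r^Tx^k=-1\qquad\text{for all }k,k',l,l'.\tag{12}$$

Dividing a profile and its $r_i$ by a positive number multiplies its $x$ by that number. This preserves (12) and the fractions. Take $K$ with $\sigma^0+Kr>\sigma^k$ for all $k$, and rescale so that $\sigma^0+Kr=e$.

Let the rows of $A$ be a basis of the span of $r$ and the vectors $\sigma^k-\sigma^0$. By (12), $b=Ax^k$ does not depend on $k$. Put $c=0$, and define a new periodic sequence $\eta^k\in\mathbb R^m$ by

$$A^T\eta^k=e-\sigma^k>0.$$

For any $z_0>0$ put

$$z_{k+1}=(1-\tau_k)z_k,\qquad y^k=z_k\eta^k,\qquad t_k=\tau_k/z_k .$$

This is a run of (1) with $C=1$. To see this, divide the differences of successive points by $t_k$. The slacks are $s^k=z_k\sigma^k$, and we get $\Delta z=-z_k^2$ and $-S_k^{-2}\Delta s=x^k$. The equation $Ax^k=b$ identifies the direction, and $\max_iv_i^k=\lambda$ identifies the step length.

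The run converges to the vertex $y=0$. Define $\hat y$ by $A^T\hat y=-r$. It is an interior point with $b^T\hat y=-r^Tx^k=1$. So the vertex is not optimal.

**Step 4: bounding the feasible set.** Add the constraints $-1\le y_j\le1$, and let $A,c$ now denote the enlarged data. The feasible set is a polytope. Small positive multiples of $\hat y$ are interior points with positive objective value. It remains to find a run that stays close to the cycle.

Use the coordinates $\eta=y/z$ and $z$, and put $D=zS^{-1}$. The diagonal entries of $D$ are $1/(1-(A^T\eta)_i)$ for the old constraints and $z/(1+z\mp z\eta_j)$ for the new ones. With $\Delta=\Delta y/z^2$, iteration (1) becomes

$$
\begin{aligned}
&\Delta=(AD^2A^T)^{-1}(b-AD^2e),\qquad \tau=\lambda\big/\max_i\,[D(A^T\Delta+e)]_i,\\
&\eta^+=\frac{\eta+\tau\Delta}{1-\tau},\qquad z^+=(1-\tau)z.
\end{aligned}\tag{13}
$$

These formulas make sense at $z=0$. There the new constraints drop out, so $(\eta^k,0)$ is a periodic orbit. The map is smooth near this orbit, because each maximum is attained only by identical copies of one constraint.

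We finish with Perron's argument for stable manifolds. Write the $L$-fold map near $(\eta^0,0)$ as $u\mapsto Mu+h(u)$, where $h(0)=0$ and $h'(0)=0$. Choose $\kappa\in(\rho_*,1)$ which is not the modulus of an eigenvalue of $M$. Let $P_-$ and $P_+$ be the spectral projections for the moduli below and above $\kappa$. For small $u_-$ in the range of $P_-$, the contraction principle gives a solution of

$$u_j=M^ju_-+\sum_{0\le i<j}M^{j-1-i}P_-h(u_i)-\sum_{i\ge j}M^{j-1-i}P_+h(u_i)\qquad(j\ge0)$$

with $\sup_j\kappa^{-j}\|u_j\|=O(\|u_-\|)$. Negative powers of $M$ are taken on the range of $P_+$. The solution satisfies $u_{j+1}=Mu_j+h(u_j)$.

By (13), the coordinate functional $z$ satisfies $z\circ M=\rho_*z$. Hence $z\circ P_+=0$ and $z\circ P_-=z$. So $z(u_0)=z(u_-)$, and we can choose this number positive.

For small $u_-$ we have thus found a run of (1) on the polytope which stays as close to the periodic orbit as we wish and converges to it. It has $z_k>0$, $z_k\to0$, $\tau_k<\theta$ and $y^k\to0$. Every $y^k$ violates the old constraints, since $e-\sigma^k>0$ on the cycle.

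Finally, multiplying $A$ and $b$ by the same positive number only rescales $y$. This makes $C=1$ any prescribed multiple of $\|b\|_\infty$, and Theorem 3.1 is proved. □

## 5 Conclusion

In Andersen's method, convergence of the artificial variable to zero does not imply optimality, however small the step fraction. The implication holds on all solvable problems exactly when the fraction of $z$ removed in a step is capped at $\theta^*(\lambda)$ or less. For $\lambda\le2/3$ it is enough to include $z\ge0$ in the ratio test, which is the choice $\theta=\lambda$. The method then converges to an optimum of every solvable problem, without assumptions on degeneracy or interior points.

For $\lambda>2/3$ our positive result is conditional on $z_k\to0$. The counterexamples have many repeated constraints and use specially chosen starting points. We have not bounded their size, nor shown that the failure occurs on an open set of starting points.

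## References

[1] K.D. Andersen. An infeasible dual affine scaling method for linear programming. *Mathematical Programming Society Committee on Algorithms Bulletin*, 22, 1993.

[2] A. Deza, E. Nematollahi, R. Peyghami, and T. Terlaky. The central path visits all the vertices of the Klee–Minty cube. *Optimization Methods and Software*, 21:851–865, 2006.

[3] I.I. Dikin. Iterative solution of problems of linear and quadratic programming. *Soviet Math. Dokl.*, 8:674–675, 1967.

[4] L.A. Hall and R.J. Vanderbei. Two-thirds is sharp for affine scaling. *Operations Research Letters*, 13:197–201, 1993.

[5] T. Ishihara and M. Kojima. On the big $\mathcal M$ in the affine scaling algorithm. *Mathematical Programming*, 62:85–93, 1993.

[6] W.F. Mascarenhas. The affine scaling algorithm fails for stepsize 0.999. *SIAM Journal on Optimization*, 7:34–46, 1997.

[7] M. Muramatsu. Affine scaling algorithm fails for semidefinite programming. *Mathematical Programming*, 83:393–406, 1998.

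[8] M. Muramatsu and T. Tsuchiya. An affine scaling method with an infeasible starting point: Convergence analysis under nondegeneracy assumption. *Annals of Operations Research*, 62:325–355, 1996.

[9] G.W. Stewart. On scaled projections and pseudoinverses. *Linear Algebra and its Applications*, 112:189–193, 1989.

[10] T. Terlaky and T. Tsuchiya. A note on Mascarenhas' counterexample about global convergence of the affine scaling algorithm. *Applied Mathematics and Optimization*, 40:287–314, 1999.

[11] P. Tseng and Z.-Q. Luo. On the convergence of the affine-scaling algorithm. *Mathematical Programming*, 56:301–319, 1992.

[12] T. Tsuchiya and M. Muramatsu. Global convergence of a long-step affine scaling algorithm for degenerate linear programming problems. *SIAM Journal on Optimization*, 5:525–551, 1995.

[13] R.J. Vanderbei. Affine-scaling trajectories associated with a semi-infinite linear program. *Mathematics of Operations Research*, 20:163–174, 1995.

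[14] R.J. Vanderbei and J.C. Lagarias. I. I. Dikin's convergence result for the affine-scaling algorithm. *Contemporary Mathematics*, 114:109–119, 1990.
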